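\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\optVC}{\mathit{opt}_{VC}}
\newcommand{\optABT}{\mathit{opt}_{ABT}}

\begin{document}

\title{Timeliness Through First Fit:\\ Short Proofs for Information Freshness in the Telephone Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The root of a connected undirected graph produces new information at every step, and a central scheduler spreads it by telephone calls, one matching per step. The aim is to keep the average latency of the nodes small at all times. Chen, An, Niaparast, Ravi and Rudenko gave a $40$-approximation for this problem on trees.

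We give a short proof of their theorem, with ratio $12$. One linear program estimates the mean delay of each node. This estimate determines both how often the node is called and its priority among its siblings, and first fit then builds the schedule.

We also give a short combinatorial proof of their two approximation theorems for general $n$-node graphs. It yields ratios $O(\log n)$ for average broadcast time and $O(\log^2 n)$ for average latency, in place of $O(\log^2 n/\log\log n)$ and $O(\log^3 n/\log\log n)$.
\end{abstract}

\section{Introduction}

In a classical rumor spreading problem, one message must reach a whole network quickly, and the schedule ends once it has. When the source keeps changing, the schedule never ends, and what matters is how stale each node's copy is. Vector clocks provide a measure of this staleness~\cite{KKW}.

Chen, An, Niaparast, Ravi and Rudenko~\cite{Chen} studied the resulting scheduling problems in the telephone model. Their most technical result is a $40$-approximation for average latency on trees. Our main purpose is to prove that theorem simply. Along the way we also simplify their approximation algorithms for general graphs.

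\subsection{The Rooted Vector Clock Model}

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes and a root $r$. A {\bf schedule} is a sequence of matchings $M_1,M_2,\dots$, where step $t$ takes place between times $t-1$ and $t$ and makes a call on each edge of $M_t$.

The {\bf view} $\phi_v^t$ is the timestamp of the newest information that $v$ holds at time $t$. The root has $\phi_r^t=t$. Any other node $v$ starts with $\phi_v^0=0$, has $\phi_v^t=\max\{\phi_v^{t-1},\phi_u^{t-1}\}$ if $uv\in M_t$, and keeps its view if it is unmatched. The {\bf latency} of $v$ is $l_v^t=t-\phi_v^t$.

\begin{problem}[Average Rooted Vector Clock (AvgRVC)]
Choose an infinite schedule for which $\sup_{t\ge0}\frac1n\sum_v l_v^t$ is smallest. We write $\optVC$ for the optimum.
\end{problem}

Our infinite schedules are periodic, and our algorithms output one period.

\subsection{The Broadcast Time Problem}

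A schedule {\bf informs} $v$ within $k$ steps if the edges of some path from $r$ to $v$ are used, in order, during its first $k$ steps. The least such $k$ is the {\bf delay} $d_v$. In particular, $d_r=0$.

\begin{problem}[Average Broadcast Time (ABT)]
Choose a finite schedule for which $\frac1n\sum_v d_v$ is smallest. We write $\optABT$ for the optimum.
\end{problem}

Calling one new node per step informs everyone in $n-1$ steps. Repeating this schedule shows that $\optVC\le 2n$.

\subsection{Our Contributions}

All our algorithms are deterministic and run in polynomial time.

\begin{enumerate}
\item \textbf{ABT and AvgRVC in general graphs}: Theorems 2 and 3 of~\cite{Chen} give ratios $O(\frac{\log^2 n}{\log\log n})$ for ABT and $O(\frac{\log^3 n}{\log\log n})$ for AvgRVC. Both follow from the next theorem.

\begin{theorem}\label{th:general}
Let $K=\lceil\log_2 n\rceil$. On connected undirected $n$-node graphs, ABT has a $40K$-approximation and AvgRVC has a $40K(K+1)$-approximation.
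\end{theorem}

The earlier proof passes through two linear programs and invokes theorems of Iglesias et al.~\cite{IRRS} and Ravi~\cite{Ravi}. Ours (Section~\ref{sec:abt}) needs only breadth-first search and bipartite matching.

\item \textbf{AvgRVC in trees}: Our main result is a short proof of Theorem 4 of~\cite{Chen}, with $12$ in place of $40$.

\begin{theorem}\label{th:tree}
AvgRVC has a $12$-approximation on trees.
\end{theorem}

The proof in~\cite{Chen} chooses periods by a dynamic program whose transitions round linear programs. It assigns offsets by one recursion, realizes them by another, and then separates odd and even levels to obtain matchings. Its analysis distinguishes two kinds of offsets, charging one to the periods and the other to an optimal ABT schedule.

We keep the form of that schedule, with power-of-two periods and fixed offsets, but need none of these steps. The new point is that a single number per node, its mean delay, can determine both its period and its place among its siblings. The two choices are then compatible, so first fit works and the offsets telescope. The proof consists of Sections~\ref{sec:relate} and~\ref{sec:tree}. Its only outside ingredient is polynomial-time linear programming.
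\end{enumerate}

\subsection{Related Work}

\paragraph{Vector clocks and age of information.}
The closest work is~\cite{Chen}, and we know of no other proof of its approximation theorems. Besides the form of the tree schedule, we take from it the sum-of-squared-gaps estimate in Lemma~\ref{lem:lp} and the idea of interleaving time scales. Its overview also remarks that time averaging makes $\optABT$ a lower bound on $\optVC$, although its formal statements lose a constant factor. Lemma~\ref{lem:avg} carries out that averaging. In networking, latency is called age of information. Tripathi, Talak and Modiano~\cite{TTM} study it in multi-hop networks and, among other things, optimize link frequencies for randomized policies.

\paragraph{Broadcast and multicast time.}
Pairing terminals and recursing on representatives goes back to Ravi~\cite{Ravi} and Bar-Noy et al.~\cite{BGNS}. Packing shallow trees greedily and then attaching the remaining terminals is the approach of Elkin and Kortsarz~\cite{EK}; see also~\cite{HKR}. Lemma~\ref{lem:slow} is a basic version of this recursion. What we add is that, when it fails, it exposes a set that can be discarded by a local-ratio argument~\cite{BE}. This controls the number of nodes missed. Informing a prescribed number of terminals is a different problem, studied in~\cite{HKR,KS}. Concatenating solutions for doubling budgets is standard for average delay objectives~\cite{Blum,Chen}.

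\paragraph{Machine scheduling and periodic scheduling.}
Constraint~\eqref{lp:order} below is Queyranne's inequality for unit jobs~\cite{Q}, and sorting by LP value is the rounding rule of Hall, Schulz, Shmoys and Wein~\cite{HSSW}. Frequency relaxations and rounding to powers of two are familiar from periodic maintenance~\cite{AGH,BBNS}. The count of occupied steps in Lemma~\ref{lem:fit} is the usual response-time estimate for fixed priorities~\cite{JP}.

\section{Relating Latencies and Delays}\label{sec:relate}

An infinite schedule starts a new broadcast at every time $s$. Let $d_v^s$ be the delay of $v$ in $M_{s+1},M_{s+2},\dots$. For $s\ge1$ and $k\ge0$,
\begin{equation}\label{eq:dual}
d_v^s\le k\quad\Longleftrightarrow\quad l_v^{s+k}\le k,
\end{equation}
since both sides say that information with timestamp at least $s$ reaches $v$ by time $s+k$. For $s=0$ the right side always holds, so the forward implication remains valid.

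\begin{lemma}\label{lem:avg}
There are times $a<b$ and a schedule that repeats $M_{a+1},\dots,M_b$ forever after time $a$, such that for $s$ uniform in $\{a,\dots,b-1\}$,
\[
\sum_v\E[d_v^s]\le n\cdot\optVC .
\]
In particular, $\optABT\le\optVC$.
\end{lemma}

\begin{proof}
An optimal schedule has bounded integer latencies, so its latency vectors agree at two times $1\le a<b$. Replace everything after step $b$ by repetitions of $M_{a+1},\dots,M_b$. Each latency vector is determined by the previous vector and the matching. Hence no new vectors appear, and the vectors have period $b-a$ from time $a$ on. By~\eqref{eq:dual} and periodicity,
\[
\E[d_v^s]=\sum_{k\ge0}\Pr[d_v^s>k]=\sum_{k\ge0}\Pr[l_v^{s+k}>k]=\sum_{k\ge0}\Pr[l_v^{s}>k]=\E[l_v^s].
\]
Summing over $v$ gives the inequality. The best starting time $s$ then gives a broadcast of average delay at most $\optVC$.
\end{proof}

\section{Average Broadcast Time and Latency in General Graphs}\label{sec:abt}

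Here we prove Theorem~\ref{th:general}; nothing in this section is needed for trees. For each budget $B$, we find a schedule of length $O(B\log n)$ that misses at most twice as many nodes as any $B$-step schedule.

\begin{definition}
A nonempty set $X\subseteq V$ is \textbf{$B$-slow} if every $B$-step schedule leaves at least half of $X$ uninformed.
\end{definition}

\begin{lemma}\label{lem:slow}
Let $B\ge1$ and $h\ge0$ be integers, and let $R\subseteq V\setminus\{r\}$ with $|R|<2^h$. In time polynomial in $n$, $B$ and $h$, we can find either a $B$-slow subset of $R$ or a schedule of length at most $5Bh$ that informs all of $R$.
\end{lemma}

\begin{proof}
We use induction on $h$. If $h=0$, then $R$ is empty. Otherwise, greedily choose a maximal family of vertex-disjoint paths in $G-r$, each with at most $2B$ edges and joining two distinct nodes of $R$. Let $U$ consist of $r$ and the nodes of these paths. For $w\in R\setminus U$, let $C_w$ be the ball of radius $B$ around $w$ in $G-U$. By maximality, these balls are pairwise disjoint.

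Form a bipartite graph by joining $w\in R\setminus U$ to each $u\in U$ that has a neighbor in $C_w$, and write $\Gamma$ for neighborhoods in this graph. By Hall's theorem, a maximum matching with $2B$ copies of each $u$ produces one of two outcomes.

\emph{A set $X\subseteq R\setminus U$ with $|X|>2B|\Gamma(X)|$.} If a $B$-step schedule informs $w\in X$, then the informing path enters $C_w$ directly after its last node in $U$. So the schedule contains a call between $\Gamma(X)$ and $C_w$. These calls are distinct for distinct $w$, and $\Gamma(X)$ takes part in at most $B|\Gamma(X)|<|X|/2$ calls. Thus $X$ is $B$-slow.

\emph{An assignment of each $w\in R\setminus U$ to a node of $\Gamma(\{w\})$, with no node used more than $2B$ times.} Let $R'$ contain one end of each chosen path, so that $|R'|<2^{h-1}$, and recurse on $R'$. If this returns a $B$-slow set, return it. Otherwise, extend the schedule for $R'$ as follows. Spend $2B$ steps informing $U$ along the chosen paths. Spend $2B$ steps in which each $u\in U$ calls into the balls of the nodes assigned to it. Finally, spend $B$ steps following a shortest path inside each ball to its center. Every step is a matching, because the paths and balls are all disjoint.
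\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
For each $i=0,\dots,K$, apply Lemma~\ref{lem:slow} with $B=2^i$, $h=K$ and $R=V\setminus\{r\}$. Whenever it returns a slow set, delete that set from $R$ and start again. After fewer than $n$ deletions we obtain a schedule $\mathcal S_i$, which we pad to length $5K2^i$.

Let $d_v^*$ be the delays of an optimal ABT schedule. The deleted sets are disjoint and $2^i$-slow, so $\mathcal S_i$ misses at most $2|\{v:d_v^*>2^i\}|$ nodes. No set is $2^K$-slow, since $2^K\ge n$, so $\mathcal S_K$ misses none. For $v\ne r$, let $i(v)$ be the least $i$ such that $\mathcal S_i$ informs $v$. As $2^{i(v)}=1+\sum_{i<i(v)}2^i$,
\begin{equation}\label{eq:scales}
\sum_{v\ne r}2^{i(v)}\le\sum_{v\ne r}\Bigl(1+2\sum_{i:\,2^i<d_v^*}2^i\Bigr)\le4\sum_v d_v^*=4n\cdot\optABT .
\end{equation}

For ABT, run $\mathcal S_0,\dots,\mathcal S_K$ one after another. Node $v$ has delay at most $10K2^{i(v)}$, and~\eqref{eq:scales} gives the ratio $40K$.

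For AvgRVC, run $\mathcal S_i$ cyclically on the steps congruent to $i$ modulo $K+1$. Any $10K(K+1)2^i$ consecutive steps contain a complete run of $\mathcal S_i$, so $l_v^t\le10K(K+1)2^{i(v)}$ for all $t$. Now~\eqref{eq:scales} and Lemma~\ref{lem:avg} give the ratio $40K(K+1)$.
\end{proof}

\section{AvgRVC on Trees}\label{sec:tree}

In this section $G$ is a tree rooted at $r$. We write $N(u)$ for the set of children of $u$, and $e_v$ for the edge from $v\ne r$ to its parent.

\subsection{Overview of Techniques}

Let $y_v$ be the delay of $v$ averaged over all starting times. Two things constrain these numbers. First, $e_v$ must be used in at least a $1/(2y_v)$ fraction of the steps. Second, a node $u$ informs its children one at a time, so the child with the $j$th smallest value has $y_v\ge y_u+j/2$.

We optimize $y$ under these constraints. The first allows us to give $e_v$ a period below $8y_v$ while leaving every node idle half of the time. With that much room, first fit serves the $j$th child within $2j$ steps, and the second constraint pays for this wait.

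\subsection{A Linear Program for Mean Delays}

For $v\neq r$, the variable $x_v\ge0$ stands for the fraction of steps that use $e_v$. We fix $y_r=0$.
\begin{align}
\min\quad&\sum_v y_v &&[\mathit{TREELP}]\notag\\
\text{s.t.}\quad&\sum_{v:\,u\in e_v}x_v\le1&&\forall u\in V\label{lp:deg}\\
&y_v\ge k-\tfrac12k^2x_v&&\forall v\ne r,\ k\in\{1,\dots,8n^2\}\label{lp:freq}\\
&\sum_{v\in S}(y_v-y_u)\ge\tfrac12|S|(|S|+1)&&\forall u\in V,\ S\subseteq N(u)\label{lp:order}
\end{align}
The right sides of~\eqref{lp:freq} are tangent lines to $1/(2x_v)$.

To test~\eqref{lp:order}, it suffices to sort each $N(u)$ by $y$ and check the prefixes. A linear program with polynomial-size coefficients and polynomial-time separation can be solved in polynomial time~\cite{GLS}, so this holds for TREELP.

\begin{lemma}\label{lem:lp}
TREELP has a feasible solution of value at most $n\cdot\optVC$.
\end{lemma}

\begin{proof}
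Take the schedule of Lemma~\ref{lem:avg}, with period $P=b-a$. Let $y_v=\E[d_v^s]$, and let $x_v$ be the fraction of the steps of a period that use $e_v$. The value is at most $n\cdot\optVC$, and~\eqref{lp:deg} holds because each step is a matching.

For~\eqref{lp:freq}, the $m=Px_v$ uses of $e_v$ cut the period cyclically into gaps $g_1,\dots,g_m$ with sum $P$. Here $m\ge1$, since $y_v$ is finite. The delay $d_v^s$ is at least the wait from time $s$ to the next use of $e_v$. Across the $i$th gap, this wait takes the values $g_i,\dots,1$. Hence, for every $k$,
\[
Py_v\ge\sum_{i=1}^m\tfrac12g_i^2\ge\sum_{i=1}^m\bigl(kg_i-\tfrac12k^2\bigr)=P\bigl(k-\tfrac12k^2x_v\bigr).
\]

For~\eqref{lp:order}, fix $s$. The children of $u$ are informed by $u$, after $u$ itself, and at different steps. So the numbers $d_v^s-d_u^s$ for $v\in S$ are distinct positive integers, and their sum is at least $\frac12|S|(|S|+1)$. Now average over $s$.
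\end{proof}

\subsection{Assigning Periods and Offsets}

Fix an optimal solution $(x,y)$ of TREELP. By~\eqref{lp:order} with $|S|=1$, the value of $y$ grows by at least $1$ from parent to child. By Lemma~\ref{lem:lp}, it follows that $1\le y_v\le n\cdot\optVC\le2n^2$ for $v\ne r$. Define the {\bf period} $p_v$ to be the power of two with
\[
4y_v\le p_v<8y_v .
\]
The integer $k=p_v/2$ satisfies $2y_v\le k\le8n^2$, so~\eqref{lp:freq} gives $x_v\ge2(k-y_v)/k^2\ge1/k=2/p_v$. By~\eqref{lp:deg},
\begin{equation}\label{eq:half}
\sum_{v:\,u\in e_v}\frac1{p_v}\le\frac12\qquad\text{for every node }u.
\end{equation}
We will use $e_v$ exactly at the steps $t\ge1$ with $t\equiv D_v\pmod{p_v}$. The integer $D_v$ is the {\bf total offset} of $v$ from the root.

\begin{lemma}\label{lem:fit}
In polynomial time we can choose integers $D_v$, with $D_r=0$, so that every step is a matching, $D$ strictly increases from parent to child, and $D_v\le4y_v$ for all $v$.
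\end{lemma}

\begin{proof}
Work down from the root. Once $D_u$ is fixed, list the children of $u$ as $v_1,v_2,\dots$ in non-decreasing order of $y$, and place their edges by first fit:
\begin{quote}
$D_{v_j}$ is the first step after $D_u$ that is not used by an edge already placed at $u$.
\end{quote}
The edges already placed at $u$ are $e_{v_1},\dots,e_{v_{j-1}}$ and, if $u\ne r$, the edge $e_u$. Their $y$-values are at most $y_{v_j}$, so their periods divide $p_{v_j}$. As they avoid the step $D_{v_j}$, they avoid its whole residue class modulo $p_{v_j}$. No other edge at $v_j$ has been placed yet. Thus every step remains a matching.

Among the $2j$ steps following $D_u$, an edge of period $p$ uses fewer than $2j/p+1$. At most $j$ edges are already placed at $u$, so by~\eqref{eq:half} they use fewer than $2j\cdot\frac12+j=2j$ of these steps. Hence $D_{v_j}-D_u\le2j$.

Constraint~\eqref{lp:order} for $S=\{v_1,\dots,v_j\}$ gives $j(y_{v_j}-y_u)\ge\frac12j(j+1)$. Therefore
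\[
D_{v_j}-D_u\le2j\le4(y_{v_j}-y_u).
\]
Summing along the path from $r$ to $v$ yields $D_v\le4y_v$.
\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Take the schedule of Lemma~\ref{lem:fit}. It has period $\max_vp_v<16n^2$, so one period can be written out in polynomial time.

Fix $v\ne r$ and a multiple $s\ge0$ of $p_v$. Every edge $e_w$ on the path from $r$ to $v$ has $p_w\mid p_v$, so it is used at step $s+D_w$. These steps increase along the path, and so $\phi_v^{s+D_v}\ge s$.

Given $t\ge D_v$, take the largest such $s$ with $s+D_v\le t$. Then
\[
l_v^t\le t-s<D_v+p_v<4y_v+8y_v=12y_v .
\]
For $t<D_v$ the same bound holds because $l_v^t\le t$. By Lemma~\ref{lem:lp}, at every time $t$,
\[
\frac1n\sum_v l_v^t\le\frac{12}n\sum_v y_v\le12\,\optVC.\qedhere
\]
\end{proof}

\section{Open Problems}

We have not tried to optimize the constant $12$. Does AvgRVC on trees have an approximation scheme? In general graphs, can ABT be approximated within $O(\log n/\log\log n)$, as the maximum broadcast time can~\cite{EK}? Finally, our bound for AvgRVC in general graphs compares only with $\optABT$, which can be smaller than $\optVC$ by a factor $\Omega(\log n)$~\cite{Chen}. A relaxation that accounts for edge frequencies, as TREELP does, might avoid this loss.

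\end{document}
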